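# Optimal Algorithms for Choosing the Support in the $k$-Submodular Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-submodular cover problem, elements have costs and their labels are free. We ask how cheaply one can buy a set of elements whose *best* labelling has utility at least $(1-\epsilon)\tau$, given that some solution of cost at most $B$ reaches $\tau$. For every $k\ge2$, whether or not the utility is monotone, the optimal cost with polynomially many queries is $(1/\epsilon-O(1))B$. For monotone utilities, one deterministic pass over a stream suffices. For $k=1$, the monotone problem needs only a logarithmic factor.

## 1. Introduction

A $k$-submodular function, introduced by Huber and Kolmogorov [2], assigns a value to $k$ disjoint subsets of a ground set $\mathcal X$. A solution therefore consists of two decisions: which elements to use, and which of $k$ labels to give each of them. For example, one chooses sensor sites and a sensor type for each site.

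Maximization of these functions has been studied extensively. Without constraints, Ward and Živný [3] obtained the ratio $1/3$. Iwata et al. [4] obtained $1/2$ in general and $k/(2k-1)$ in the monotone case, and Chen [5] proved that the latter is optimal. Under a knapsack constraint, the ratio $1/2$ is attained by Wang [6] for monotone functions and by Chen et al. [7] in general.

The weighted $k$-submodular cover problem ($k$-SC) asks for a cheapest solution with utility at least $\tau$. Wang et al. [1] gave streaming algorithms for it. From a guess $B$ of the optimal cost, they reach utility $(1-\epsilon)\tau/2$ at cost $\frac{3-\epsilon}{2\epsilon}B$ in the monotone case, and utility $(1-\epsilon)\tau/3$ at cost $\frac{4-\epsilon}{3\epsilon}B$ in general. Later algorithms appear in [8, 9].

As observed in [1], no efficient algorithm can guarantee utility close to $\tau$, because $k$-SC contains unconstrained maximization. That argument concerns only the labels, whereas the cost depends only on the elements. Once the elements are bought, their labels can be revised for free, by an exact solver for instance. This suggests studying the purchase on its own.

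**Definition 1.** We are given costs $w:\mathcal X\to\mathbb R_+$, a $k$-submodular function $g$, and numbers $\tau,B>0$ such that some $\mathbf v\in(k+1)^{\mathcal X}$ has $g(\mathbf v)\ge\tau$ and $w(\mathbf v)\le B$. The *capacity* of $S\subseteq\mathcal X$ is
$$\hat g(S)=\max\{g(\mathbf s):\ \mathbf s\text{ uses only elements of }S\}.$$
An *$(\alpha,\beta)$-algorithm for support cover* returns a set $S$ with $w(S)\le\alpha B$ and $\hat g(S)\ge\beta\tau$. It need not return a labelling.

The closest earlier results concern $k=1$. For monotone functions $\hat g=g$, and the greedy algorithm has guarantee $(1+\ln(1/\epsilon),1-\epsilon)$; see [10]. For non-monotone functions, the analysis of Crawford [11] shows that her streaming algorithm, which keeps disjoint solutions as in Alaluf et al. [12], stores a set of capacity $(1-\epsilon)\tau$ and cost $(4/\epsilon^2+1)B$. Feldman and Kuhnle [10] reduce the cost of the resulting bicriteria algorithm to $O(B/\epsilon)$ offline. Kuhnle [13] studies a related pruning problem, in which the retained set must contain a good solution within the original budget. We know of no earlier study of support cover for $k\ge2$.

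**Our Contribution.** For every $k\ge 2$, we determine the optimal $\alpha$ for $\beta=1-\epsilon$ up to an additive constant.

- A deterministic one-pass algorithm attains $\alpha=1/\epsilon$ for monotone functions and $\alpha=2/\epsilon-1$ in general (Theorem 2). It stores only the elements it buys.
- A randomized offline algorithm attains $\alpha=1/\epsilon+\delta$ in general, for any $\delta>0$ (Theorem 3).
- Any $\alpha<1/\epsilon-7$ requires exponentially many queries, even offline and for monotone functions (Theorem 4).

Thus the barrier near $\tau/2$ belongs to the labelling alone. However, a second label raises the cost factor for the purchase from $\ln(1/\epsilon)$ to $1/\epsilon$.

## 2. Preliminaries

Let $n=|\mathcal X|$, $k\ge2$ and $0<\epsilon<1$. We use the notation of [1]. A *$k$-set* $\mathbf s=(S_1,\dots,S_k)\in(k+1)^{\mathcal X}$ consists of disjoint subsets of $\mathcal X$. Its *support* is $E(\mathbf s)=\bigcup_iS_i$, and its cost is $w(\mathbf s)=\sum_{x\in E(\mathbf s)}w(x)$. We write $\mathbf s(x)=i$ if $x\in S_i$, and $\mathbf s\sqsubseteq\mathbf t$ if $S_i\subseteq T_i$ for all $i$.

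The meet $\mathbf s\sqcap\mathbf t$ keeps the labels on which $\mathbf s$ and $\mathbf t$ agree. The join $\mathbf s\sqcup\mathbf t$ keeps all labels of both, except on elements that receive two different labels. A function $g$ is *$k$-submodular* if
$$g(\mathbf s)+g(\mathbf t)\ge g(\mathbf s\sqcap\mathbf t)+g(\mathbf s\sqcup\mathbf t)\quad\text{for all }\mathbf s,\mathbf t.$$
In particular,
$$g(\mathbf s)+g(\mathbf t)\ge2g(\mathbf s\sqcap\mathbf t)\quad\text{whenever }E(\mathbf s)=E(\mathbf t).\tag{1}$$
We assume that $g$ is non-negative, satisfies $g(\mathbf 0)=0$, and is given by a value oracle. For $x\notin E(\mathbf s)$, let $\Delta_{x,i}g(\mathbf s)=g(\mathbf s\sqcup(x,i))-g(\mathbf s)$. The function is *monotone* if all these marginals are non-negative.

**Lemma 1** ([3]). *A function $g$ is $k$-submodular if and only if it has both of the following properties.*

- *Orthant submodularity: $\Delta_{x,i}g(\mathbf s)\ge\Delta_{x,i}g(\mathbf t)$ for $\mathbf s\sqsubseteq\mathbf t$ and $x\notin E(\mathbf t)$.*
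- *Pairwise monotonicity: $\Delta_{x,i}g(\mathbf s)+\Delta_{x,j}g(\mathbf s)\ge0$ for $i\ne j$ and $x\notin E(\mathbf s)$.*

The known bounds for labelling are as follows.

**Theorem 1** ([4, 5]). *Unconstrained $k$-submodular maximization has a randomized polynomial-time $1/2$-approximation, and a $k/(2k-1)$-approximation for monotone functions. For fixed $k$, any larger constant than $k/(2k-1)$ requires exponentially many queries, even for monotone functions.*

The support of an ordinary greedy solution does not solve our problem. Let $x,y$ have unit costs and let $g$ be a weighted coverage function. The pairs $(x,1)$ and $(y,1)$ cover the same item of weight $1.01$, the pair $(x,2)$ covers another item of weight $1$, and $(y,2)$ covers nothing. Take $\tau=2.01$ and $B=2$. If $x$ arrives first, the threshold algorithm of [1] takes $(x,1)$ and rejects $y$. Its support has capacity $1.01$ for every $\epsilon$.

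Throughout the paper we put
$$\theta=\epsilon\tau/B,$$
so that $\theta w(\mathbf v)\le\epsilon\tau$. We ignore all elements of cost greater than $B$, since none of them belongs to $E(\mathbf v)$.

## 3. One-Pass Streaming Algorithm

### 3.1. The streaming algorithm

Let $c=1$ if $g$ is monotone and $c=2$ otherwise. A *scenario* is a tuple $\sigma=(\mathbf s^1,\dots,\mathbf s^c)$ of $k$-sets with disjoint supports, and $E(\sigma)$ is the union of these supports. Let $\mathbf s_{<x}$ be the restriction of $\mathbf s$ to the elements that arrive before $x$. Define
$$d_x(\mathbf s)=\max_{i}\Delta_{x,i}g(\mathbf s_{<x}),\qquad d_x(\sigma)=\max_{l\le c}d_x(\mathbf s^l).$$
These numbers are non-negative by pairwise monotonicity.

The algorithm maintains a probability distribution $\mu$ on a list of scenarios. It buys an element when its expected marginal exceeds $\theta w(x)$. It then labels the element in only enough scenarios to gain exactly $\theta w(x)$. This bounds the damage that a wrong label can do.

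**Algorithm 1.** Input: $\tau,B,\epsilon$.

1. Set $S:=\emptyset$. Start with the empty scenario, of probability $1$.
2. For each arriving $x$ with $\sum_\sigma\mu(\sigma)d_x(\sigma)>\theta w(x)$:
   - (a) Add $x$ to $S$.
   - (b) Mark scenarios in list order until $\sum_{\sigma\text{ marked}}\mu(\sigma)d_x(\sigma)=\theta w(x)$. To obtain equality, split the last one into a marked and an unmarked copy if necessary.
   - (c) In each marked scenario, add $(x,i)$ to $\mathbf s^l$, where $(l,i)$ attains $d_x(\sigma)$.
   - (d) If $\theta w(S)\ge c(1-\epsilon)\tau$, return $S$.
3. Return $S$.

Several ingredients have precedents. Fractional acceptance in a stream appears in [12], and sampling inversely to the marginal gain is used for robustness against deletions in [14]. Explicit distributions of small support come from [15], and pairs of disjoint solutions from [16].

### 3.2. Analysis of Algorithm 1

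The first lemma adapts the hybrid argument of [3, 4]. Elements that were bought but are not used by $\mathbf s$ contribute no loss.

**Lemma 2.** *Let $\mathbf s,\mathbf u$ be $k$-sets with $E(\mathbf s)\subseteq E(\mathbf u)\cap S$. Then*
$$g(\mathbf u)\le\hat g(S)+c\sum_{x\in E(\mathbf s):\,\mathbf s(x)\ne\mathbf u(x)}d_x(\mathbf s)+\sum_{x\in E(\mathbf u)\setminus S}d_x(\mathbf s).$$

*Proof.* Modify $\mathbf u$ in stream order. Give each $x\in E(\mathbf s)$ the label $\mathbf s(x)$, and delete each $x\in E(\mathbf u)\setminus S$. The result is supported in $S$, so its value is at most $\hat g(S)$.

When $x$ is treated, let $\mathbf h$ be the current $k$-set with $x$ removed. Since $\mathbf s_{<x}\sqsubseteq\mathbf h$, we have $\Delta_{x,\mathbf u(x)}g(\mathbf h)\le d_x(\mathbf s)$. This bounds the loss from a deletion. A change of label loses
$$\Delta_{x,\mathbf u(x)}g(\mathbf h)-\Delta_{x,\mathbf s(x)}g(\mathbf h)\le c\,\Delta_{x,\mathbf u(x)}g(\mathbf h)\le c\,d_x(\mathbf s),$$
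by monotonicity if $c=1$ and by pairwise monotonicity if $c=2$. Summing the losses proves the lemma. ∎

**Lemma 3.** *For every scenario $\sigma$ with $E(\sigma)\subseteq S$,*
$$g(\mathbf v)\le\hat g(S)+\sum_{x\in E(\mathbf v)\cap E(\sigma)}d_x(\sigma)+\sum_{x\in E(\mathbf v)\setminus S}d_x(\sigma).$$

*Proof.* If $c=1$, extend $\mathbf v$ to $\mathbf u$ by giving each $x\in E(\mathbf s^1)\setminus E(\mathbf v)$ the label $\mathbf s^1(x)$. Then $g(\mathbf v)\le g(\mathbf u)$, and Lemma 2 gives the claim.

If $c=2$, construct two extensions $\mathbf u^1,\mathbf u^2$ of $\mathbf v$. Each $x\in E(\mathbf s^l)\setminus E(\mathbf v)$ receives the label $\mathbf s^l(x)$ in $\mathbf u^l$ and a different label in $\mathbf u^{3-l}$. This is well defined because $\mathbf s^1$ and $\mathbf s^2$ have disjoint supports. The two extensions have the same support and their meet is $\mathbf v$. Hence (1) gives $2g(\mathbf v)\le g(\mathbf u^1)+g(\mathbf u^2)$.

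Apply Lemma 2 to $(\mathbf s^1,\mathbf u^1)$ and to $(\mathbf s^2,\mathbf u^2)$, and add the inequalities. An element of $E(\mathbf v)\cap E(\sigma)$ occurs in at most one of them, with coefficient $2$. An element of $E(\mathbf v)\setminus S$ occurs in both, with coefficient $1$. No other element occurs. Dividing by $2$ proves the lemma. ∎

**Theorem 2.** *Algorithm 1 is a deterministic one-pass algorithm for support cover. Its guarantee is $(1/\epsilon,\,1-\epsilon)$ if $g$ is monotone and $(2/\epsilon-1,\,1-\epsilon)$ in general. It stores $S$ and at most $|S|+1$ scenarios supported in $S$, and makes $O(k(|S|+1))$ queries per element.*

*Proof.* Each purchase splits at most one scenario, which gives the memory and query bounds. Before each purchase, $w(S)<c(1/\epsilon-1)B$. A purchase costs at most $B$, so the cost bounds follow.

Each purchase increases $\mathbb E_\mu\sum_l g(\mathbf s^l)$ by exactly $\theta w(x)$. Therefore $c\,\hat g(S)\ge\theta w(S)$. If the algorithm stops in Step 2(d), then $\hat g(S)\ge(1-\epsilon)\tau$.

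Suppose that it reads the whole stream. Steps taken after $x$ is processed do not change the joint distribution of $d_x(\sigma)$ and the event $x\in E(\sigma)$. The final distribution thus satisfies
$$\mathbb E_\mu\big[d_x(\sigma)\,\mathbb 1_{x\in E(\sigma)}\big]=\theta w(x)\quad(x\in S),\qquad \mathbb E_\mu[d_x(\sigma)]\le\theta w(x)\quad(x\notin S).$$
Taking expectations in Lemma 3 yields $\tau\le\hat g(S)+\theta w(\mathbf v)\le\hat g(S)+\epsilon\tau$. ∎

**Corollary 1.** *Running any $\gamma$-approximation algorithm for unconstrained maximization on the output of Algorithm 1 gives a $k$-set of utility at least $\gamma(1-\epsilon)\tau$, at no further cost.*

By Theorem 1, the expected utility can be $\frac{k}{2k-1}(1-\epsilon)\tau$ for monotone functions and $\frac12(1-\epsilon)\tau$ in general. An exact solver reaches $(1-\epsilon)\tau$.

## 4. The Offline Algorithm for Non-Monotone Functions

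We now remove the factor $2$ from the non-monotone bound. The algorithm first handles elements with two profitable labels. Each remaining element has at most one, and these elements are handled by local search.

### 4.1. The algorithm

If a single pair $(x,i)$ has value at least $\tau$, we return $\{x\}$. Otherwise, Lemma 1 shows that all marginals lie in $[-\tau,\tau]$.

Let $P$ be the set of non-negative matrices $p=(p_{x,i})$ whose row sums are at most $1$. Let $G(p)$ be the expected value of $g$ when each $x$ independently receives label $i$ with probability $p_{x,i}$ and is otherwise omitted. The function $G$ is affine in each row. By Lemma 1 and a coupling, its partial derivatives satisfy
$$\partial_{x,i}G(q)\le\partial_{x,i}G(p)\quad(p\le q),\qquad \partial_{x,i}G(p)+\partial_{x,j}G(p)\ge0\quad(i\ne j).\tag{2}$$
Moreover, $G(p)\le\hat g(S)$ if the rows of $p$ outside $S$ vanish.

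Fix $\delta\in(0,1)$, and put
$$\eta=\frac{\delta\epsilon\tau}{4n},\qquad W=\Big(\frac1\epsilon-1+\delta\Big)B.$$
An *estimate* of a number $a$ is a value in $[a,a+\eta]$. Every quantity estimated below is an expected marginal. We compute its estimate as a sample mean plus $\eta/2$.

The first phase produces a set $S_1$, a matrix $p$, and two labels $i(x)\ne j(x)$ for each element. Let $U=\mathcal X\setminus S_1$. For $T\subseteq U$, let $\mathbf 1_T$ be the indicator matrix of the pairs $(x,i(x))$ with $x\in T$.

Define a random subset $A(T)$ by drawing $\lambda$ uniformly from $[0,1]$ and then keeping each element of $T$ independently with probability $\lambda$. For $x\in U\setminus T$, let
$$\psi_x(T)=\mathbb E\,\partial_{x,i(x)}G\big(p+\mathbf 1_{A(T)}\big).$$

**Algorithm 2.** Input: $\tau,B,\epsilon,\delta$.

1. Set $S_1:=\emptyset$ and $p:=0$. For each $x\in\mathcal X$ in turn:
   - (a) Compute estimates $y_l$ of $\partial_{x,l}G(p)$ for all labels $l$. Let $i=i(x)$ and $j=j(x)$ be the labels with the largest and second largest estimates.
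   - (b) If $y_j>\theta w(x)$, add $x$ to $S_1$ and set $p_{x,i}:=\theta w(x)/(2y_j)$ and $p_{x,j}:=\theta w(x)/(2y_i)$.
   - (c) If $w(S_1)\ge W$, return $S_1$.
2. Set $T:=\emptyset$ and repeat:
   - (a) Compute estimates $z_x$ of $\psi_x(T\setminus\{x\})$ for all $x\in U$.
   - (b) If some $x\in T$ has $z_x<\theta w(x)-3\eta$, remove one such element from $T$.
   - (c) Otherwise, if $w(S_1\cup T)\ge W$, return $S_1\cup T$.
   - (d) Otherwise, if some $x\in U\setminus T$ has $z_x>\theta w(x)$, add one such element to $T$.
   - (e) Otherwise, return $S_1\cup T$.

If Step 2 makes more than $n(\tau/\eta+2)$ changes to $T$, we abort and return $\emptyset$. Note that Step 1(b) gives $p_{x,j}\le p_{x,i}<1/2$, so $p\in P$.

In Step 1 the two best labels receive probabilities proportional to their estimated marginals, as in [7]. The numbers $\psi_x$ are Shapley values. Step 2 is a local search on their potential [17], in the spirit of Filmus and Ward [18].

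### 4.2. Analysis of Algorithm 2

In the next three lemmas we assume that all estimates are correct.

**Lemma 4.** *The algorithm does not abort. If it returns $S$ in Step 1(c) or 2(c), then $\hat g(S)\ge(1-\epsilon)\tau$.*

*Proof.* A purchase in Step 1 increases $G(p)$ by at least
$$p_{x,i}y_i+p_{x,j}y_j-\eta=\frac{\theta w(x)}2\Big(\frac{y_i}{y_j}+\frac{y_j}{y_i}\Big)-\eta\ge\theta w(x)-\eta.$$
Hence $G(p)\ge\theta w(S_1)-\eta|S_1|$.

For Step 2, note that $\psi_x(T)=\int_0^1\partial_{x,i(x)}G(p+\lambda\mathbf 1_T)\,d\lambda$. Define
$$\Psi(T)=\int_0^1\frac{G(p+\lambda\mathbf 1_T)-G(p)}{\lambda}\,d\lambda.$$
Since $G$ is affine in each row,
$$\Psi(T\cup\{x\})-\Psi(T)=\psi_x(T),\qquad\sum_{x\in T}\psi_x(T\setminus\{x\})=G(p+\mathbf 1_T)-G(p).\tag{3}$$
By the first identity, every addition or removal increases $\Psi(T)-\theta w(T)+2\eta|T|$ by more than $\eta$. This quantity starts at $0$ and never exceeds $n(\tau+2\eta)$. So the algorithm does not abort.

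In Step 2(c), every $x\in T$ has $\psi_x(T\setminus\{x\})\ge\theta w(x)-4\eta$. Use the second identity in (3), with $T=\emptyset$ for a return in Step 1(c). In both cases,
$$\hat g(S)\ge G(p+\mathbf 1_T)\ge\theta w(S)-4\eta n\ge\theta W-\delta\epsilon\tau=(1-\epsilon)\tau.\qquad∎$$

Suppose now that Step 1 is completed. Let $R=\{x\in U\cap E(\mathbf v):\mathbf v(x)=i(x)\}$.

**Lemma 5.** *There is a matrix $q\in P$ with $q\ge p$ that agrees with $\mathbf 1_R$ on the rows of $U$ and satisfies*
$$G(q)\ge g(\mathbf v)-\theta\,w(E(\mathbf v)\setminus R).$$

*Proof.* Start with the indicator matrix $q$ of $\mathbf v$, and treat the elements in the order of Step 1. Each treated row will dominate the corresponding row of $p$. When $x$ is treated, $q$ therefore dominates the matrix held by the algorithm on reaching $x$. By (2), the derivatives $a_l=\partial_{x,l}G(q)$ satisfy $a_l\le y_l$, and any two of them have a non-negative sum.

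Write $i=i(x)$, $j=j(x)$, $p_i=p_{x,i}$ and $p_j=p_{x,j}$. Let $e_l$ denote the $l$-th unit row.

*Case 1: $x\in S_1\setminus E(\mathbf v)$.* Replace the zero row by $p_i(e_i+e_j)$. This is allowed because $p_j\le p_i<1/2$. The value changes by $p_i(a_i+a_j)\ge0$.

*Case 2: $x\in S_1\cap E(\mathbf v)$.* Let $o=\mathbf v(x)$. Replace $e_o$ by $p_ie_i+p_je_j+(1-p_i-p_j)e_o$. The loss is $p_i(a_o-a_i)+p_j(a_o-a_j)$. If $o=i$, it is at most $2p_ja_i\le2p_jy_i=\theta w(x)$. If $o\ne i$, then $-a_i\le a_o\le y_j$, and the loss equals
$$(p_i+p_j)a_o-p_j(a_i+a_j)-(p_i-p_j)a_i\le2p_ia_o\le2p_iy_j=\theta w(x).$$

*Case 3: $x\in(U\cap E(\mathbf v))\setminus R$.* Replace the row by zero. Since $\mathbf v(x)\ne i$ and $x$ was not bought in Step 1, the loss is at most $y_j\le\theta w(x)$.

All other rows are left unchanged. Summing the losses proves the lemma. ∎

**Lemma 6.** *If the algorithm returns $S=S_1\cup T$ in Step 2(e), then $\hat g(S)\ge(1-\epsilon)\tau$.*

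*Proof.* Take $q$ from Lemma 5. Its rows in $T\setminus R$ are zero. For $A\subseteq T$, obtain $q^A$ by replacing the row of each $x\in T\setminus R$ with $e_{i(x)}$ if $x\in A$, and with $e_{j(x)}$ otherwise.

Applying (1) to each outcome of the remaining rows gives
$$G(q^A)+G(q^{T\setminus A})\ge2G(q).$$
Let $A=A(T)$. Since $\lambda$ and $1-\lambda$ have the same distribution, so do $A$ and $T\setminus A$. Therefore $\mathbb E\,G(q^A)\ge G(q)$.

Now erase the rows of $R\setminus T$ from $q^A$, one at a time. Every intermediate matrix dominates $p+\mathbf 1_A$. By (2), erasing $x$ loses at most $\partial_{x,i(x)}G(p+\mathbf 1_A)$. The expectation of this bound is $\psi_x(T)\le z_x\le\theta w(x)$. The final matrix vanishes outside $S$, so
$$\hat g(S)\ge G(q)-\theta w(R)\ge g(\mathbf v)-\theta w(\mathbf v)\ge(1-\epsilon)\tau.\qquad∎$$

**Theorem 3.** *For every $k$-submodular function with $k\ge2$, Algorithm 2 returns a set $S$ with $w(S)\le(1/\epsilon+\delta)B$. With probability at least $1-\delta$, it also satisfies $\hat g(S)\ge(1-\epsilon)\tau$. The running time is polynomial in $n$, $k$, $1/\epsilon$ and $1/\delta$.*

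*Proof.* An element is added only while the current cost is below $W$. The cost is therefore always at most $W+B=(1/\epsilon+\delta)B$.

Since $\tau/\eta=4n/(\delta\epsilon)$, the number $M$ of estimates is polynomial. By Hoeffding's inequality, using $O((\tau/\eta)^2\log(2M/\delta))$ fresh samples for each makes all of them correct with probability at least $1-\delta$. Lemmas 4 and 6 then give the capacity bound. ∎

## 5. The Lower Bound

We hide a labelling among exponentially many, following the method of [4, 19]. In our instances, the hidden labelling of some cheap elements makes all but a few of the other elements redundant. An algorithm cannot discover which ones are still needed.

### 5.1. The construction

Fix $\eta\in(0,1)$. On the triangle $y,z\ge0$, $y+z\le1$, put
$$t=y+z,\qquad D=\max\{z-y-\eta,0\},\qquad\nu=t-D^2/t,$$
with $\nu=0$ at the origin. Let $\varphi(a)=a-a^2/4$, and define
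$$f^+=\varphi(t)+D^2/4,\qquad f^-=\varphi(\nu),\qquad\rho=t-t\ln t,$$
with $\rho=0$ at the origin. These functions are continuous, and they are continuously differentiable away from the origin. Call such a function *diminishing* if both partial derivatives are non-negative and non-increasing in both variables.

**Lemma 7.** *The functions $f^+$ and $f^-$ are non-decreasing and take values in $[0,1]$. The functions $f^+$ and $2\rho+\lambda f^-$, for $\lambda\in[0,1]$, are diminishing.*

*Proof.* We have $0\le D\le t\le1$. The gradient of $f^+$ is
$$\big(1-t/2-D/2,\ 1-t/2+D/2\big)\ge0.$$
Its second derivatives are $0$ or $-1$ where $z-y>\eta$, and $-1/2$ where $z-y<\eta$. So $f^+$ is diminishing. Also $0\le f^+\le\varphi(1)+1/4=1$.

Let $\kappa=D/t$. Then $0\le\nu\le1$ and $\nabla\nu=((1+\kappa)^2,(1-\kappa)^2)$. Hence $f^-$ is non-decreasing and lies in $[0,3/4]$. The second derivatives of $\nu$ vanish where $z-y<\eta$. Where $z-y>\eta$, they are
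$$\nu_{yy}=-\frac{2(1+\kappa)^2}t,\qquad\nu_{yz}=\frac{2(1-\kappa^2)}t,\qquad\nu_{zz}=-\frac{2(1-\kappa)^2}t.$$
Since $0\le\varphi'\le1$ and $\varphi''<0$ on $[0,1]$, every second derivative of $f^-$ is at most $2/t$. Both first derivatives of $2\rho$ equal $-2\ln t\ge0$, and all its second derivatives equal $-2/t$. The claim follows. ∎

The ground set consists of a set $K$ of $N$ *keys* and a set $L$ of $m$ *ordinary* elements. Fix an integer $b\ge1$. The hidden data are a map $\pi:K\to\{1,2\}$ and a set $Z\subseteq L$ with $|Z|\le b$.

A key $x\in E(\mathbf s)$ is *right* if $\min\{\mathbf s(x),2\}=\pi(x)$, and *wrong* otherwise. Let $yN$ and $zN$ be the numbers of wrong and right keys in $\mathbf s$. Define
$$g(\mathbf s)=2b\rho+|L\cap E(\mathbf s)|+|L\setminus(Z\cup E(\mathbf s))|\,f^++|Z\setminus E(\mathbf s)|\,f^-,$$
and put $\tau=m+2b-m\eta$.

**Lemma 8.** *The function $g$ is normalized, monotone and $k$-submodular. Some $k$-set with support $K\cup Z$ has utility at least $\tau$. For every $S\subseteq\mathcal X$,*
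$$\hat g(S)\le m+2b-\min\big\{|Z\setminus S|,\ \tfrac14|L\setminus(Z\cup S)|\big\}.\tag{4}$$

*Proof.* Clearly $g(\mathbf 0)=0$. The marginal of an ordinary element is $1-f^+$ or $1-f^-$. It is non-negative and does not increase when other elements are added.

For fixed $L\cap E(\mathbf s)$, Lemma 7 and the bound $|Z|\le b$ show that $g$ is a diminishing function of $(y,z)$. The marginal of a key is therefore non-negative and does not increase when keys are added. Adding an ordinary element subtracts from this marginal a non-negative increment of $f^+$ or $f^-$. So $g$ is monotone and orthant submodular, and Lemma 1 applies.

If all keys are right, then $\rho=1$ and $f^+=3/4+(1-\eta)^2/4\ge1-\eta$. Adding $Z$ gives utility at least $\tau$.

For (4), monotonicity lets us assume that all keys and all elements of $S\cap L$ are used. Then $t=\rho=1$, and
$$1-f^+=\frac{1-D^2}4,\qquad1-f^-=\Big(\frac{1+D^2}2\Big)^2\ge D^2.$$
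Thus $m+2b-g(\mathbf s)$ is at least
$$D^2\,|Z\setminus S|+(1-D^2)\cdot\tfrac14|L\setminus(Z\cup S)|,$$
which is a convex combination of the two terms in (4). ∎

### 5.2. Analysis of the construction

**Theorem 4.** *Let $k\ge2$ and $0<\epsilon<1/7$. There is $\gamma=\gamma(\epsilon)>0$ such that the following hold for algorithms making at most $e^{\gamma n}$ queries, even when $g$ is monotone.*

*(a) Suppose that a randomized algorithm achieves $\hat g(S)\ge(1-\epsilon)\tau$ with probability at least $p$ on every instance. Then there are instances, with $B$ equal to the optimal cost, on which*
$$\mathbb E\,w(S)\ge\big(p(1/\epsilon-7)-o(1)\big)B\qquad(n\to\infty).$$

*(b) If a deterministic algorithm always achieves $\hat g(S)\ge(1-\epsilon)\tau$, then it has $|S|\ge(1/\epsilon-9)B$ on some instance with unit costs.*

*Proof.* Let $r=\lceil1/\epsilon\rceil-3$, so that $r\ge5$ and $\epsilon(r+2)<1$. Choose $\eta$ small enough that $(1-\epsilon)(r+2-r\eta)>r+1$. Set $m=rb$. Then $(1-\epsilon)\tau>m+b$. By (4), a set $S$ has capacity below $(1-\epsilon)\tau$ whenever
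$$|Z\setminus S|\ge b\quad\text{and}\quad|L\setminus(Z\cup S)|\ge4b.\tag{5}$$

If a query has $z-y\le\eta$, then $f^+=f^-=\varphi(t)$. Its answer is
$$g_0(\mathbf s)=2b\rho+|L\cap E(\mathbf s)|+|L\setminus E(\mathbf s)|\,\varphi(t),$$
which depends on neither $\pi$ nor $Z$.

Choose $\pi$ uniformly at random. For a fixed query, $N(z-y)$ is a sum of at most $N$ independent random signs. Hence $z-y>\eta$ has probability at most $e^{-\eta^2N/2}$.

In both parts below, $n\le(1+r^2)N$. Take $\gamma=\eta^2/(4(1+r^2))$. Let $S_0$ be the output when the algorithm receives the answers $g_0$, with the same random bits and the same query limit. By a union bound, except with probability $\xi=e^{-\eta^2N/4}$, all queries of this run have $z-y\le\eta$. In that event the true output is $S_0$, whatever $Z$ is.

(a) Let $b=B=1$. Give keys cost $0$ and ordinary elements cost $1$. Let $Z$ be a uniformly random singleton, independent of everything else. Lemma 8 and (5) show that the optimal cost is exactly $1$.

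By (5), the set $S_0$ succeeds only if $Z\subseteq S_0$ or $w(S_0)\ge r-4$. Given $S_0$, its success probability is therefore at most $w(S_0)/(r-4)$. It follows that $\mathbb E\,w(S_0)\ge(p-\xi)(r-4)$, and so
$$\mathbb E\,w(S)\ge(p-\xi)(r-4)-r\xi\ge p(1/\epsilon-7)-o(1).$$
Some choice of $(\pi,Z)$ attains at least this average.

(b) Use unit costs, with $b=rN$ and $B=b+N$. Fix a map $\pi$ for which the true output is $S_0$ for every $Z$. If $|L\setminus S_0|\ge5b$, choose $Z\subseteq L\setminus S_0$ of size $b$. Then (5) holds and the algorithm fails. Therefore $|S_0|>(r-5)b$, and
$$\frac{|S_0|}B\ge\frac{r(r-5)}{r+1}\ge r-6\ge\frac1\epsilon-9.\qquad∎$$

**Remark 1.** The algorithms of [1] remove the guess of the optimal cost by testing the utility of candidate solutions. For support cover, the guess cannot be removed. In the setting of part (a), take $Z=\emptyset$, so that the optimal cost is $0$. An algorithm that is not given $B$ and always pays a bounded multiple of the optimal cost must buy no ordinary element. Averaged over $\pi$, with probability at least $1-2\xi$ it does the same when $|Z|=1$, and then it fails by (5).

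## 6. Conclusion

We have separated the choice of elements in $k$-submodular cover from the choice of their labels. For every $k\ge2$, the best cost factor for buying capacity $(1-\epsilon)\tau$ with high probability lies between $1/\epsilon-7$ and $1/\epsilon$, for both monotone and general utilities. In the monotone case, one deterministic pass is as good as any offline algorithm with polynomially many queries, up to this additive constant.

Two questions remain open. For non-monotone utilities, we do not know whether one pass can achieve the factor $1/\epsilon$ instead of $2/\epsilon-1$. Theorem 4 also leaves open the optimal factor for randomized algorithms when all costs are equal.
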